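# A CQ Method for Quasiconvex Equilibrium Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate a common solution of an equilibrium problem and a fixed point problem in a Hilbert space without assuming that the bifunction is convex in its second variable. The bifunction is norm continuous, is quasiconvex in that variable and has the upper sign property, which holds in the semistrictly quasiconvex case. The operator is demicontinuous. If the bifunction is pseudomonotone, the operator is pseudocontractive and a common solution exists, our iterates converge strongly to the common solution nearest to the starting point. No Lipschitz-type condition or weak continuity is required. The method projects onto sublevel sets and stores a number of half-spaces that may grow arbitrarily slowly. A fixed number suffices when the bifunction is jointly weakly continuous and the operator is uniformly continuous on bounded sets. The upper sign property cannot be omitted, even on the real line.

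**Keywords.** Fixed point, quasiconvex equilibrium problem, pseudocontractive operator, CQ method, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$, the equilibrium problem [3] asks for $p\in C$ with
$$f(p,y)\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is written $EP(f,C)$. For an operator $T:C\to C$, we look for a point of $\Omega=Fix(T)\cap EP(f,C)$.

The extragradient method of Tran, Muu and Nguyen [17] solves (1) through the programs
$$\min\Big\{f(a,z)+\frac1{2\tau}\|z-x\|^2:z\in C\Big\}.\tag{2}$$
Vuong, Strodiot and Nguyen [18] combined it with the CQ technique of Haugazeau [10] and Nakajo and Takahashi [15] to treat nonexpansive $T$. Yao, Liou and Zhu [19, Theorem 3.2] then allowed $T$ to be a Lipschitz pseudocontraction. Their iterates converge strongly to $P_\Omega[x_0]$ when $\Omega\neq\emptyset$ and $f$ satisfies:

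- (A1) $f(x,x)=0$;
- (A2) $f$ is pseudomonotone;
- (A3) $f$ is jointly sequentially weakly continuous;
- (A4) $f(x,\cdot)$ is convex and subdifferentiable;
- (A5) $f(x,y)+f(y,z)\ge f(x,z)-\mu_1\|x-y\|^2-\mu_2\|y-z\|^2$ for some $\mu_1,\mu_2>0$.

Several of these assumptions have been relaxed within the convex theory. Linesearches remove (A5) [17, 18]. Deng, Hu and Fang [6] also replace (A2) by solvability of the dual (Minty) problem, and Dinh, Thanh, Tuyen and Chen [8] treat nonmonotone problems without joint weak continuity.

Existence theory, however, needs only quasiconvexity of $f(x,\cdot)$ [2, 5, 9], and algorithms for that setting are much more limited. The subgradient method of Yen and Muu [20] requires a paramonotonicity condition. The proximal methods of Iusem and Lara [11] and of Després and Pischke [7] require strong quasiconvexity. The closest result known to us is the finite-dimensional extragradient method of Yen and Muu [21]. It finds a solution in the strongly quasiconvex case, but only a quasi-solution in the semistrictly quasiconvex case.

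The difficulty lies in (2) itself. Take $C=[-1,1]$, $T=I$ and $f(x,y)=y^3-x^3$. Then (A1)–(A3) hold, (A5) holds with $\mu_1=\mu_2=1$, and $f(x,\cdot)$ is strictly quasiconvex. For every admissible step $\tau<1/2$, the solution of (2) with $a=x=0$ is $0$. So the algorithm of [19], started at $0$, never moves, although $\Omega=\{-1\}$.

In this paper we replace the programs (2) by projections onto sublevel sets and couple two CQ processes. We obtain the following.

- The conclusion of [19, Theorem 3.2] holds, for the new algorithm, when (A4) is weakened to quasiconvexity and the upper sign property, (A3) is weakened to norm continuity, (A5) is deleted, and the pseudocontraction $T$ is only demicontinuous (Theorem 3.2). The number of stored half-spaces is unbounded but may grow arbitrarily slowly.
- If (A3) is kept and $T$ is uniformly continuous on bounded sets, each projection needs at most three half-spaces (Theorem 3.3).
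- For Lipschitz, semistrictly quasiconvex data on a bounded set with a common dual solution, the method has a dimension-free iteration bound (Proposition 3.7).
- Without the upper sign property, no deterministic method that inspects finitely many functions $f(a,\cdot)$ per step always converges to a solution (Proposition 3.8).

Several ingredients are borrowed. Projections onto the sets $\{z:f(w,z)\le0\}$ go back to Iusem and Sosa [12], and cuts taken at a point of a segment appear in the linesearch method of [17]. Our second process is modelled on level methods [13]. Retaining old half-spaces is the idea of the shrinking projection method [16] and of Haugazeau methods with memory [1]. The main novelty is the removal of convexity; for $T$ alone, explicit iterations for demicontinuous pseudocontractions go back to Bruck [4].

## 2. Preliminaries

Let $\varphi$ be a real function on a convex set.

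- $\varphi$ is *quasiconvex* if its sublevel sets are convex.
- $\varphi$ is *semistrictly quasiconvex* if it is quasiconvex and $\varphi((1-t)a+tb)<\varphi(a)$ whenever $\varphi(b)<\varphi(a)$ and $0<t<1$. Every convex function has this property.

Let $h:C\times C\to\mathbb R$.

- $h$ is *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$.
- $h$ has the *upper sign property* if, whenever $h(x,y)<0$, there is $t\in[0,1]$ with $h((1-t)x+ty,x)>0$. This is a global form of the condition of Castellani and Giuli [5].

An operator $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. It is *demicontinuous* if $x_n\to x$ implies $Tx_n\rightharpoonup Tx$. Here $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_K$ denotes the metric projection onto $K$.

Fix $x_0\in C$, and let $B_r$ be the closed ball with centre $x_0$ and radius $r$. For $a,b\in C$ put
$$W(a,b)=\{q\in C:\|b-q\|\le\|a-q\|\},\qquad Q(a)=\{q\in C:\langle a-q,x_0-a\rangle\ge0\}.$$
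Note that $Q(x_0)=C$.

**Lemma 2.1.** *Let $\varphi$ be semistrictly quasiconvex and let $w=(1-t)a+tb$ with $0<t<1$. If $\varphi(a)\le\varphi(w)$, then $\varphi(b)\ge\varphi(w)$.*

*Proof.* Suppose $\varphi(b)<\varphi(w)$. Then $\varphi(a)<\varphi(w)$ contradicts quasiconvexity, and $\varphi(a)=\varphi(w)$ contradicts semistrictness. ∎

**Lemma 2.2.** *Let $h(x,x)=0$ for all $x\in C$. Each of the following conditions implies the upper sign property:*

*(i) every $h(x,\cdot)$ is semistrictly quasiconvex and every $h(\cdot,y)$ is upper semicontinuous;*

*(ii) $h(x,y)+h(y,x)\ge0$ for all $x,y\in C$.*

*Proof.* Let $h(x,y)<0$. In case (i), the point $w=(1-t)x+ty$ satisfies $h(w,y)<0=h(w,w)$ for small $t>0$. Lemma 2.1 then gives $h(w,x)>0$. In case (ii), take $t=1$. ∎

**Lemma 2.3.** *Let $a\in C$, and let $K\subset C$ be nonempty, closed and convex.*

*(i) If $q\in Q(a)$, then $\|q-a\|^2\le\|q-x_0\|^2-\|a-x_0\|^2$.*

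*(ii) $K\subset Q(P_K[x_0])$.*

*(iii) $K\subset W(a,P_K[a])$.*

*Proof.* For (i), expand $\|(q-a)+(a-x_0)\|^2$. Parts (ii) and (iii) follow from the inequality $\langle x-P_K[x],q-P_K[x]\rangle\le0$ for $q\in K$. ∎

**Lemma 2.4.** *Let $\{a_n\},\{b_n\}\subset C$ satisfy $a_{n+1}\in W(a_n,b_n)\cap Q(a_n)$. Then $\|a_n-x_0\|$ is nondecreasing. If $R=\sup_n\|a_n-x_0\|<\infty$, then*
$$\sum_n\|a_{n+1}-a_n\|^2\le R^2,\qquad\|a_n-b_n\|\le2\|a_{n+1}-a_n\|\to0.$$
*If, in addition, there are infinitely many $j$ such that $a_n\in Q(a_j)$ for all $n>j$, then $\{a_n\}$ converges strongly.*

*Proof.* The monotonicity and the bound on the sum follow from Lemma 2.3(i) by telescoping. Next,
$$\|a_n-b_n\|\le\|a_n-a_{n+1}\|+\|a_{n+1}-b_n\|\le2\|a_{n+1}-a_n\|.$$
For $j$ as in the last assertion, Lemma 2.3(i) gives
$$\sup_{n>j}\|a_n-a_j\|^2\le R^2-\|a_j-x_0\|^2.$$
The right side tends to $0$ as $j\to\infty$, so $\{a_n\}$ is a Cauchy sequence. ∎

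**Lemma 2.5** ([14])**.** *Let $K\subset H$ be nonempty, closed and convex. If $\|x_n-x_0\|\le\operatorname{dist}(x_0,K)$ for all $n$ and every weak cluster point of $\{x_n\}$ lies in $K$, then $x_n\to P_K[x_0]$.*

## 3. Main results

From now on, $T:C\to C$ is demicontinuous and $f:C\times C\to\mathbb R$ satisfies:

- (B1) $f(x,x)=0$ for all $x\in C$;
- (B2) in the norm topology, $f$ is lower semicontinuous on $C\times C$ and each $f(\cdot,y)$ is upper semicontinuous;
- (B3) each $f(x,\cdot)$ is quasiconvex;
- (B4) $f$ has the upper sign property.

By Lemma 2.2(i), assumptions (A1), (A3) and (A4) imply (B1)–(B4).

We represent $T$ by the bifunction
$$g(x,y)=\langle x-Tx,y-x\rangle.$$
It is norm continuous on $C\times C$ and affine in $y$, so it also satisfies (B1)–(B4). Testing with $y=Tx$ shows that $EP(g,C)=Fix(T)$.

The set of common dual solutions is
$$M=\{p\in C:f(w,p)\le0\text{ and }g(w,p)\le0,\ \forall w\in C\}.$$
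It is closed and convex, and (B4) for $f$ and $g$ gives $M\subset\Omega$. If $f$ is pseudomonotone and $T$ is pseudocontractive, then $M=\Omega$.

Choose a set $\Gamma\subset\mathbb N$, which marks the half-spaces to be stored, and sequences satisfying:

- (C1) $0<\delta_k\to0$ and $0<r_k\to\infty$;
- (C2) $t_n\in[0,1]$, and for every nondegenerate interval $J\subset[0,1]$ there is $\ell$ such that among any $\ell$ consecutive indices one has $t_n\in J$.

For example, $t_n$ can be the fractional part of $n\sqrt2$. None of these choices depends on $f$ or $T$.

The iterations are grouped into phases. Phase $k$ consists of the indices $s_k\le n<s_{k+1}$. It works with $h_k=f$ if $k$ is odd and with $h_k=g$ if $k$ is even. During a phase, the sequence $\{y_n\}$ searches for a point showing that $x_n$ is not a solution, and $x_n$ is updated by a cut taken on the segment $[x_n,y_n]$.

**Algorithm 3.1.**

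*Step 0. (Initialization)* Set $y_0=x_0$, $n=0$, $k=1$ and $s_1=0$.

*Step 1. (Sublevel projection)* Put $w_n=(1-t_n)x_n+t_ny_n$, and let $u_n$ be the projection of $x_n$ onto
$$\{z\in C:h_k(w_n,z)\le0\}.$$

*Step 2. (CQ step)* Put
$$C_n=W(x_n,u_n),\qquad Q_n=Q(x_n),\qquad D_n=\bigcap\{Q_j:j\in\Gamma\cup\{s_k\},\ j\le n\}.$$
Stop if $C_n\cap Q_n\cap D_n=\emptyset$. Otherwise set
$$x_{n+1}=P_{C_n\cap Q_n\cap D_n}[x_0].\tag{3}$$

*Step 3. (Auxiliary CQ step)* Put $S_n=\{z\in C:h_k(x_n,z)\le-\delta_k\}$. If $S_n=\emptyset$, put $E_n=\emptyset$. Otherwise put $v_n=P_{S_n}[y_n]$ and
$$E_n=W(y_n,v_n)\cap Q(y_n)\cap\bigcap\{Q(y_j):j\in\Gamma,\ s_k\le j\le n\}.$$

*Step 4. (Phase test)* If $E_n\cap B_{r_k}\ne\emptyset$, set $y_{n+1}=P_{E_n}[x_0]$. Otherwise end the phase: set $y_{n+1}=x_0$, $s_{k+1}=n+1$ and $k:=k+1$.

*Step 5.* Increase $n$ by one and go to Step 1.

By (B2) and (B3), all sets above are closed and convex, and the set in Step 1 contains $w_n$. Thus every projection in the algorithm is a strongly convex program, even though $f(x,\cdot)$ need not be convex.

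**Theorem 3.2.** *Let $T$ be demicontinuous, let (B1)–(B4), (C1) and (C2) hold, and let $\Gamma$ be any infinite set.*

*(a) If $f$ is pseudomonotone, $T$ is pseudocontractive and $\Omega\ne\emptyset$, then Algorithm 3.1 does not stop and $x_n\to P_\Omega[x_0]$.*

*(b) More generally, if $M\ne\emptyset$, then the algorithm does not stop and $x_n\to\bar x$, where $\bar x\in\Omega$ and $\|\bar x-x_0\|\le\operatorname{dist}(x_0,M)$.*

*(c) If $\Omega=\emptyset$, then the algorithm stops or $\|x_n\|\to\infty$.*

*Proof.* Claims 1–3 below hold for every $\Gamma$ and every sequence $\{t_n\}\subset[0,1]$. They will be used again later.

**Claim 1.** *If $M\ne\emptyset$, the algorithm does not stop and*
$$\|x_n-x_0\|\le\operatorname{dist}(x_0,M),\quad\forall n.\tag{4}$$

The set $M$ is contained in the sublevel set of Step 1, so $M\subset C_n$ by Lemma 2.3(iii). We have $M\subset Q_0=C$. If $M\subset Q_j$ for all $j\le n$, then $M\subset C_n\cap Q_n\cap D_n$. Hence $x_{n+1}$ is defined and satisfies (4), and $M\subset Q_{n+1}$ by Lemma 2.3(ii). The claim follows by induction.

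**Claim 2.** *If phase $k$ ends, then for every $z\in C\cap B_{r_k}$ there is an index $n$ in that phase with*
$$h_k(x_n,z)>-\delta_k.\tag{5}$$

Suppose not. Then some $z\in C\cap B_{r_k}$ lies in $S_n$ for every $n$ in the phase. By Lemma 2.3(iii), $z\in W(y_n,v_n)$ for all these $n$. Also $z\in Q(y_{s_k})=C$. If $z\in Q(y_j)$ for $s_k\le j\le n$, then $z\in E_n\cap B_{r_k}$. So the phase does not end at $n$, and $z\in Q(y_{n+1})$ by Lemma 2.3(ii). By induction the phase never ends, a contradiction.

**Claim 3.** *Suppose that the algorithm does not stop and that $\{x_n\}$ is bounded. Then*
$$x_{n+1}-x_n\to0,\qquad u_n-x_n\to0.\tag{6}$$
*If some phase $k$ never ends, then $\{y_n\}$ is bounded and*
$$y_{n+1}-y_n\to0,\qquad v_n-y_n\to0.\tag{7}$$
*If phase $k$ ends, then*
$$\|x_n-x_{s_k}\|^2\le e_k:=\|x_{s_{k+1}}-x_0\|^2-\|x_{s_k}-x_0\|^2\quad\text{for }s_k\le n\le s_{k+1}.\tag{8}$$

Lemma 2.4 and (3) give (6), and show that $\|x_n-x_0\|$ is nondecreasing. In an infinite phase $k$, all $y_n$ with $n\ge s_k$ lie in $B_{r_k}$, so Lemma 2.4 gives (7). Finally, $x_n\in Q_{s_k}$ for $s_k\le n\le s_{k+1}$, and Lemma 2.3(i) gives (8).

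**Claim 4.** *Suppose that the algorithm does not stop and that $\{x_n\}$ is bounded. Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

For $j\in\Gamma$ and $n>j$ we have $x_n\in Q_j$. Since $\Gamma$ is infinite, Lemma 2.4 gives $x_n\to\bar x\in C$.

We first show that every phase ends. Assume that phase $k$ does not, and write $h=h_k$. For $j\in\Gamma$ with $j\ge s_k$ and for $n>j$, we have $y_n\in Q(y_j)$. Hence $y_n\to\bar y\in C$ by Lemma 2.4, and $v_n\to\bar y$ by (7). Since $h(x_n,v_n)\le-\delta_k$, lower semicontinuity gives
$$h(\bar x,\bar y)\le-\delta_k<0.$$
By (B4), there is $t\in[0,1]$ such that $w=(1-t)\bar x+t\bar y$ satisfies $h(w,\bar x)>0$. By (C2), we can choose $n_j\to\infty$ with $t_{n_j}\to t$. Then $w_{n_j}\to w$, and $u_{n_j}\to\bar x$ by (6). Therefore
$$h(w,\bar x)\le\liminf_{j\to\infty}h(w_{n_j},u_{n_j})\le0,$$
a contradiction.

Now fix $z\in C$. For every large odd $k$, Claim 2 provides an index $n_k\ge s_k$ with $f(x_{n_k},z)>-\delta_k$. Since $x_{n_k}\to\bar x$ and $f(\cdot,z)$ is upper semicontinuous, $f(\bar x,z)\ge0$. The even phases give $g(\bar x,z)\ge0$ in the same way. As $z$ was arbitrary, $\bar x\in\Omega$. This proves Claim 4.

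Claims 1 and 4 give (b). Under the hypotheses of (a) we have $M=\Omega$, so (b) forces $\bar x=P_\Omega[x_0]$. Part (c) follows from Claim 4 and the monotonicity of $\|x_n-x_0\|$. ∎

The set $\Gamma$ may be as sparse as we wish. With $\Gamma=\{1,2,4,8,\dots\}$, for instance, iteration $n$ uses $O(\log n)$ half-spaces. Under continuity assumptions that include those of [19], we can take $\Gamma=\emptyset$. Then (3) involves three half-spaces and Step 3 involves two.

**Theorem 3.3.** *Let $f$ be pseudomonotone and jointly sequentially weakly continuous, and let it satisfy (B1), (B3) and (B4). Let $T$ be pseudocontractive and uniformly continuous on bounded subsets of $C$. Suppose that $\Omega\ne\emptyset$, that (C1) and (C2) hold, and that $\Gamma=\emptyset$. Then Algorithm 3.1 does not stop and $x_n\to P_\Omega[x_0]$.*

*Proof.* Here $M=\Omega$, so Claims 1–3 apply. Put $A=I-T$. We show that every phase ends and then identify the weak cluster points.

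Suppose that an odd phase $k$ never ends. Choose a subsequence with $x_{n_j}\rightharpoonup\bar x$ and $y_{n_j}\rightharpoonup\bar y$. By (7) and weak continuity, $f(\bar x,\bar y)\le-\delta_k$. By (B4) and continuity, there is a nondegenerate closed interval $J\subset[0,1]$ with
$$f((1-t)\bar x+t\bar y,\bar x)>0,\quad\forall t\in J.\tag{9}$$
Using (C2), pick $m_j\in[n_j,n_j+\ell]$ with $t_{m_j}\in J$. We may assume that $t_{m_j}\to t\in J$. Since $m_j-n_j$ is bounded, (6) and (7) give $u_{m_j}\rightharpoonup\bar x$ and $w_{m_j}\rightharpoonup(1-t)\bar x+t\bar y$. Passing to the limit in $f(w_{m_j},u_{m_j})\le0$ contradicts (9).

Suppose that an even phase $k$ never ends. The points $x_n,y_n,w_n$ lie in a bounded convex subset of $C$. On that set $A$ is uniformly continuous, and hence bounded. From $g(x_n,v_n)\le-\delta_k$ and (7),
$$\langle Ax_n,y_n-x_n\rangle\le-\delta_k+o(1).$$
Choose $\tau\in(0,1/2)$ so small that $\|Aw_n-Ax_n\|\,\|y_n-x_n\|\le\delta_k/2$ whenever $t_n\le2\tau$. Along the infinitely many $n$ with $t_n\in[\tau,2\tau]$, we get
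$$g(w_n,x_n)=-t_n\langle Aw_n,y_n-x_n\rangle\ge\tau\delta_k/2-o(1).$$
On the other hand, (6) gives
$$g(w_n,x_n)\le g(w_n,u_n)+\|Aw_n\|\,\|x_n-u_n\|\le o(1).$$
This is a contradiction, so every phase ends. The numbers $e_k$ in (8) are summable by (4), and hence $e_k\to0$.

Let $x_{n_j}\rightharpoonup\bar x$, where $n_j$ belongs to phase $k_j$. Then $k_j\to\infty$. By (8), every $m_j$ in phase $k_j$ or $k_j+1$ satisfies
$$\|x_{m_j}-x_{n_j}\|\le2\sqrt{e_{k_j}}+\sqrt{e_{k_j+1}}\to0.$$
Thus $x_{m_j}\rightharpoonup\bar x$ for any such choice. One of the two phases is odd and the other is even.

Fix $z\in C$. Choosing $m_j$ in the odd phase according to (5), and using weak continuity, we obtain $f(\bar x,z)\ge0$. Choosing $m_j$ in the even phase according to (5), and using the monotonicity of $A$, we obtain
$$\langle Az,z-\bar x\rangle=\lim_{j\to\infty}\langle Az,z-x_{m_j}\rangle\ge\liminf_{j\to\infty}g(x_{m_j},z)\ge0.$$
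So $g(z,\bar x)\le0$ for all $z\in C$, and (B4) for $g$ gives $\bar x\in EP(g,C)=Fix(T)$. Hence $\bar x\in\Omega$. Now (4) and Lemma 2.5 complete the proof. ∎

In the next three corollaries, (C1) and (C2) hold and $\Gamma$ is infinite. Taking $T=I$ in Theorem 3.2 and using Lemma 2.2(i) gives exact solutions in the semistrictly quasiconvex case.

**Corollary 3.4.** *Let $f$ be norm continuous, with $f(x,x)=0$ and $f(x,\cdot)$ semistrictly quasiconvex for all $x\in C$. Suppose that some $p\in C$ satisfies $f(w,p)\le0$ for all $w\in C$. Then Algorithm 3.1 with $T=I$ converges strongly to a point of $EP(f,C)$. If $f$ is pseudomonotone, the limit is $P_{EP(f,C)}[x_0]$.*

Lemma 2.2(ii) covers functions that are not semistrictly quasiconvex.

**Corollary 3.5.** *Let $\varphi:C\to\mathbb R$ be continuous and quasiconvex, and let $T$ be a demicontinuous pseudocontraction. If $\Omega=Fix(T)\cap\operatorname{argmin}_C\varphi$ is nonempty, then Algorithm 3.1 with $f(x,y)=\varphi(y)-\varphi(x)$ converges strongly to $P_\Omega[x_0]$.*

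For $f=0$, every projection in the algorithm is onto $C$ cut by half-spaces.

**Corollary 3.6.** *If $T$ is a demicontinuous pseudocontraction with a fixed point, then Algorithm 3.1 with $f=0$ converges strongly to $P_{Fix(T)}[x_0]$.*

In a separable space one could also approach $M$ by imposing its defining inequalities at a dense sequence of points $w$. Algorithm 3.1 makes no such search of the space. For Lipschitz data, its iteration count can be bounded independently of the dimension.

**Proposition 3.7.** *Let $C$ have diameter $d\in(0,\infty)$, let (B1) hold, and let $M\ne\emptyset$. Suppose that, for some $\Lambda\ge d$:*

- *$f(\cdot,z)$ and $g(\cdot,z)$ are $\Lambda$-Lipschitz on $C$ for every $z\in C$;*
- *every $f(x,\cdot)$ extends to a $\Lambda$-Lipschitz, semistrictly quasiconvex function on $H$.*

*Run Algorithm 3.1 with any $\Gamma$, with $r_k\ge d$ and $\delta_k=\Lambda d/\sqrt k$, and with $t_n=1/(4\sqrt k)$ during phase $k$ in place of (C2). Then, for every integer $m\ge1$, some iterate $\hat x=x_n$ with $n\le4000m^2$ satisfies*
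$$f(\hat x,z)\ge-\frac{3\Lambda d}{\sqrt m},\qquad g(\hat x,z)\ge-\frac{3\Lambda d}{\sqrt m},\qquad\forall z\in C.$$

*Proof.* Each $g(x,\cdot)$ is affine on $H$ with slope $\|x-Tx\|\le d\le\Lambda$, so it has the same extension property as $f(x,\cdot)$.

Consider an iteration $n$ of phase $k$ that does not end the phase, and write $h=h_k$ and $t=t_n$. Since $\|w_n-x_n\|\le td$, we have $h(w_n,v_n)\le-3\delta_k/4$. Put
$$z_n=y_n+\frac{1-t}{t}(x_n-u_n),$$
so that $w_n=(1-t)u_n+tz_n$. As $h(w_n,u_n)\le0=h(w_n,w_n)$, Lemma 2.1 gives $h(w_n,z_n)\ge0$. Hence
$$\frac{3d}{4\sqrt k}\le\|z_n-v_n\|\le\|y_n-v_n\|+4\sqrt k\,\|x_n-u_n\|\le2\|y_{n+1}-y_n\|+8\sqrt k\,\|x_{n+1}-x_n\|.$$
Squaring yields
$$d^2\le15k\|y_{n+1}-y_n\|^2+228k^2\|x_{n+1}-x_n\|^2.\tag{10}$$
By Lemma 2.3(i), the terms $\|y_{n+1}-y_n\|^2$ in (10) sum to at most $d^2$ within each phase. The terms $\|x_{n+1}-x_n\|^2$ sum to at most $d^2$ over the whole run. So every phase ends, and the first $K$ phases contain at most $K+15K^2+228K^2\le244K^2$ iterations.

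Take $K=4m$. Since $\sum_ke_k\le d^2$, some $j\in\{m+1,\dots,2m\}$ satisfies $e_{2j-1}+e_{2j}\le d^2/m$. Put $\hat x=x_{s_{2j}}$, and note that $s_{2j}\le244K^2\le4000m^2$. By (8), every iterate of phases $2j-1$ and $2j$ lies within $2d/\sqrt m$ of $\hat x$. In both phases $\delta_k\le\Lambda d/\sqrt m$. The assertion now follows from (5) and the Lipschitz continuity in the first variable. ∎

Finally, we show that (B4) cannot be deleted, whichever algorithm is used. By a *deterministic method* we mean a rule that, at step $n$, selects a query point $a_n$ and an estimate $x_n$ on the basis of the functions $f(a_0,\cdot),\dots,f(a_{n-1},\cdot)$. After reindexing, this covers any deterministic algorithm that inspects finitely many such functions per iteration, including Algorithm 3.1 and all methods built on (2).

**Proposition 3.8.** *Let $C=H=\mathbb R$ and $T=I$. For every deterministic method there is a continuous pseudomonotone bifunction $f$, satisfying (B1) and (B3) and having $EP(f,C)\ne\emptyset$, for which the estimates $x_n$ do not converge to a point of $EP(f,C)$.*

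*Proof.* For a continuous function $\gamma:\mathbb R\to[0,1]$, put
$$f(x,y)=\min\{0,\gamma(x)(y-x)\}.$$
This bifunction is continuous, vanishes on the diagonal and is nondecreasing in $y$, so (B1) and (B3) hold. It is pseudomonotone because $f\le0$. Its equilibria are exactly the zeros of $\gamma$. A query at $a$ reveals only $\gamma(a)$.

We construct $\gamma$ while the method runs. Start with $\gamma_0\equiv1$, $I_0^-=[-3,-2]$ and $I_0^+=[2,3]$. Before step $n$ we have a continuous function $\gamma_n>0$ that agrees with all earlier answers and is constant on each of two nondegenerate compact intervals $I_n^\pm\subset I_0^\pm$.

When the method selects $a_n$ and $x_n$, answer with $\gamma_n(a_n)$. Select the side $\sigma=-$ if $x_n\ge0$ and the side $\sigma=+$ otherwise. Let $c$ be the value of $\gamma_n$ on $I_n^\sigma$. Choose an open interval $J\subset I_n^\sigma$ containing none of $a_0,\dots,a_n$, and a nondegenerate compact interval $I_{n+1}^\sigma\subset J$. Let $\psi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $I_{n+1}^\sigma$ and equal to $0$ outside $J$. Put
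$$\gamma_{n+1}=\gamma_n-\frac c2\,\psi,$$
and leave the interval on the other side unchanged.

The constant on a side is halved each time that side is selected. So $\gamma_n$ converges uniformly to a continuous function $\gamma:\mathbb R\to[0,1]$, which agrees with every answer. At least one side is selected infinitely often, and $\gamma$ vanishes on the intersection of the nested intervals on that side. Thus $EP(f,C)\ne\emptyset$. All zeros of $\gamma$ lie in $I_0^-\cup I_0^+$.

Suppose that $x_n$ converges to a zero in $I_0^+$. Then $x_n>0$ for large $n$, so the side $+$ is selected only finitely often. Hence $\gamma=\gamma_n>0$ on $I_0^+$ for large $n$, a contradiction. The same argument excludes a limit in $I_0^-$. ∎

**Remark 3.9.** Every pair $(f,T)$ admitted by [19, Theorem 3.2] satisfies the hypotheses of both Theorem 3.2(a) and Theorem 3.3, and the limit is the same. The example in the Introduction is covered by both theorems as well, and it shows that the algorithm of [19] had to be changed.
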